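# How Small Can a Plan-Time Statistic for Decentralized POMDPs Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

A plan-time statistic summarizes the past joint policy of a decentralized POMDP. The known sufficient statistics are exponentially large. This paper asks how much can be saved by a statistic of arbitrary form that only has to estimate the optimal value of one final stage, for every reward function. Consider two agents with binary observations, $n$ states and $m$ actions each, and a sufficiently small constant error. For large enough $t,n,m$ with $t\ge\log\log m$, we prove that the worst-case size of the best statistic at stage $t$ is $2^{\Theta(\min\{t,\,nm^2\})}$ bits. Up to a polynomial, one can therefore do no better than to store either the past joint policy or a table of values for all reward functions. If the agents may pool their histories, polynomially many bits suffice. For exponentially long pasts, the bound $2^{\Theta(nm^2)}$ holds for every fixed error below the trivial one. We also give an exponential lower bound for recursively updated statistics that know the reward function, and extend the main result to $k$-step delayed communication.

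## 1 Introduction

Decentralized partially observable Markov decision processes (Dec-POMDPs) model teams whose members act on private observations [Bernstein *et al.*, 2002]. What such a team can achieve at stage $t$ depends on the policies it followed before. Oliehoek [2013] showed that a planner can replace this past joint policy by a *sufficient plan-time statistic*: the distribution it induces over states and joint observation histories. Closely related distributions underlie occupancy-state planning [Dibangoye *et al.*, 2016] and the common information approach [Nayyar *et al.*, 2013].

The difficulty with this statistic is its size. In the experiments of Oliehoek [2013] it merged many past joint policies in some benchmarks, merged none in another, and often exhausted memory. It can be made coarser by clustering equivalent histories [Oliehoek *et al.*, 2009; Dibangoye *et al.*, 2016], and there are error bounds for planning with approximate representations [Kao and Subramanian, 2022]. These results do not say whether a small approximate statistic always exists.

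Known lower bounds do not settle this either. Hardness results [Bernstein *et al.*, 2002; Rabinovich *et al.*, 2003] restrict computation, and leave room for a short statistic that is expensive to compute. Lower bounds for cut sketches [Andoni *et al.*, 2016] concern summaries that evaluate every given solution. A statistic that predicts only the optimum may forget the names of histories and all poor decision rules. The closest work that we know is that of Gensbittel *et al.* [2022], who showed that no finite set of information structures approximates all others in value. Their games are zero-sum and have unboundedly many actions. With bounded action sets a finite approximation exists, and the question is its size. For teams, Lehrer *et al.* [2010] characterized when one information structure is better than another, which does not bound this size.

This paper determines the size, up to a constant factor in the exponent. Let $d$ be the number of entries in the reward table of a two-agent problem. For a small constant error, predicting the optimal last-stage value for all rewards takes $2^{\Theta(\min\{t,d\})}$ bits in the worst case (Theorem 1 gives the range of parameters). Thus the statistic of Oliehoek [2013] is within a polynomial of optimal up to stage $d$, even against approximate competitors. The proof makes the past joint policy set up a probabilistically checkable proof system. The agents can then earn full reward only by proving that the reward table belongs to a set that this policy selected.

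Section 2 defines the statistics that we consider, and Section 3 proves the main result. Section 4 treats large errors and known rewards, and Section 5 treats delayed communication. Open questions and conclusions follow in Sections 6 and 7.

## 2 Background

Logarithms are to base 2, and $[K]=\{1,\dots,K\}$.

### 2.1 Dec-POMDPs

**Definition 1 (Environment).** A two-agent *environment* consists of finite sets of states $\mathcal S$, actions $\mathcal A_1,\mathcal A_2$ and observations $\mathcal O_1,\mathcal O_2$, transition probabilities $\Pr(s'|s,a)$, observation probabilities $\Pr(o|a,s')$, and an initial distribution $b_0$. Adding a horizon $h$ and a reward function $R:\mathcal S\times\mathcal A_1\times\mathcal A_2\to[0,1]$ gives a *Dec-POMDP*.

We write $x$ and $y$ for the observation histories of agents 1 and 2. A joint decision rule $\delta=(\delta_1,\delta_2)$ maps each agent's history to an action. A *past joint policy* $\varphi$ at stage $t$ lists the rules used at stages $0,\dots,t-1$. The statistic of Oliehoek [2013] is $\sigma_\varphi(s,x,y)=\Pr(s_t=s,x,y\mid b_0,\varphi)$. When $t$ is the last stage, the optimal remaining value is

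$$V(\varphi,R)=\max_{\delta}\sum_{s,x,y}\sigma_\varphi(s,x,y)\,R\big(s,\delta_1(x),\delta_2(y)\big).\tag{2.1}$$

### 2.2 Approximately Sufficient Statistics

**Definition 2 ($\varepsilon$-sufficient statistic).** Fix an environment and a stage $t$. A map $Z$ on past joint policies is *$\varepsilon$-sufficient* if some function $\hat V$ satisfies

$$|\hat V(Z(\varphi),R)-V(\varphi,R)|\le\varepsilon\qquad\text{for all }\varphi\text{ and }R.$$

Its *size*, in bits, is the logarithm of the number of values it takes.

Let $B_\varepsilon(t,n,m)$ be the least size of an $\varepsilon$-sufficient statistic, in the worst case over environments with at most $n$ states, at most $m$ actions per agent and two observations per agent. Throughout, $d=nm^2$ and $0<\varepsilon<1/2$.

Four comments on this definition are useful.

- The maps $Z$ and $\hat V$ may depend on the environment and on $t$, and need not be efficiently computable.
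- The statistic $\sigma_\varphi$ is $0$-sufficient. It remains so after renaming histories or clustering probabilistically equivalent ones.
- Only the last stage is tested, so our lower bounds also apply to statistics that serve all horizons.
- At $\varepsilon=1/2$ the constant estimate $1/2$ would do.

Our lower bounds use the following counting argument.

**Lemma 1.** *Let $(R_w)_{w\in\mathcal W}$ be reward functions. Suppose that every nonempty $z\subseteq\mathcal W$ has a past joint policy $\varphi_z$ at stage $t$ with $V(\varphi_z,R_w)=1$ for $w\in z$ and $V(\varphi_z,R_w)<1-2\varepsilon$ for $w\notin z$. Then every $\varepsilon$-sufficient statistic has size at least $|\mathcal W|-1$.*

*Proof.* If $Z(\varphi_z)=Z(\varphi_{z'})$, the two values differ by at most $2\varepsilon$ for every reward, so $z=z'$. Hence $Z$ takes at least $2^{|\mathcal W|}-1$ values. □

## 3 The Size of Plan-Time Statistics

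### 3.1 Upper Bounds

There are two naive statistics: the past joint policy, and a table of all the answers.

**Proposition 1.** *With $D=\lceil1/\varepsilon\rceil$, we have $B_\varepsilon(t,n,m)\le\min\{2^{t+1}\log m,\ D^{d}\log D\}$.*

*Proof.* A past joint policy specifies fewer than $2^{t+1}$ actions, which gives the first bound. For the second, choose $D$ grid points such that every number in $[0,1]$ is within $\varepsilon/2$ of one. For each of the at most $D^d$ rewards with entries on the grid, store the value rounded to the grid. This suffices because (2.1) is 1-Lipschitz in $R$ for the maximum norm. □

As $\sigma_\varphi$ is a function of $\varphi$, the first bound also covers its size. A centralized decision maker, and in particular the single agent of a POMDP, can do exponentially better.

**Proposition 2.** *If the maximum in (2.1) is taken over all maps from $(x,y)$ to joint actions, then $O(nd\,\varepsilon^{-2}\log^2(1/\varepsilon))$ bits suffice, for every $t$.*

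*Proof.* The value is now the expectation of $\max_a\sum_sb(s)R(s,a)$ over the joint belief $b=\sigma_\varphi(\cdot|x,y)$. Round $R$ to a grid with error $\varepsilon/4$. By Hoeffding's inequality and a union bound, some sample of $O(d\,\varepsilon^{-2}\log(1/\varepsilon))$ beliefs reproduces the expectation within $\varepsilon/2$ for all grid rewards. Store each sampled belief to $\ell_1$-accuracy $\varepsilon/4$, using $O(n\log(1/\varepsilon))$ bits. □

Our main result says that a decentralized team admits no such saving.

**Theorem 1.** *There are absolute constants $\varepsilon_0,\kappa,C>0$ such that, for all $t,n,m\ge C$ and $\varepsilon\le\varepsilon_0$,*

$$B_\varepsilon(t,n,m)\ \ge\ 2^{\kappa\min\{t,\,d\}}.$$

*Consequently, for fixed $\varepsilon\le\varepsilon_0$ and such $t,n,m$ with $t\ge\log\log m$, we have $B_\varepsilon(t,n,m)=2^{\Theta(\min\{t,d\})}$.*

The rest of this section proves the lower bound.

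### 3.2 A Programmable Environment

The environment $\mathcal M_N$ has $10N$ states $(\mu,c,e)$, consisting of a *mode* $\mu\in\{1,2,3,\mathsf{in},\mathsf{id}\}$, a *counter* $c\in\mathbb Z_N$ and a bit $e$. Initially $\mu$ is uniform and $c=e=0$. The mode never changes.

Each action of agent 2 either raises a flag or does not. Each action of agent 1 lists five instructions, one per mode, and the environment executes the one for the true mode. There are twelve instructions:

| Instruction | Effect |
|---|---|
| skip | none |
| draw | agent 1 observes a fresh uniform bit |
| send $0$, $1$, $e$ or $*$ | agent 2 observes that bit ($*$ is a fresh uniform bit) |
| inc | $c\leftarrow c+1$ |
| mix | $c$ is redrawn uniformly |
| set $0$ or $1$ | $e$ takes that value if the flag is raised |
| zset $0$ or $1$ | $e$ takes that value if the flag is raised and $c=0$ |

All observations not mentioned are $0$. Any number of actions that is at least $m_0=12^5$ suffices, with surplus actions duplicating others. When we name an instruction without naming a mode, it is used in all five modes. Our policies follow fixed schedules, so we omit the scheduled zeros when writing histories.

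### 3.3 The Lower Bound

We use probabilistically checkable proofs of proximity, also called assignment testers [Ben-Sasson *et al.*, 2006; Dinur and Reingold, 2006]. The following form is obtained from the assignment tester of Dinur [2007] by writing each constraint as a constant number of clauses. Distances between strings are relative Hamming distances.

**Fact 1.** *There is $\gamma>0$ such that every Boolean circuit has a 3-CNF formula of polynomial size, over its input variables and auxiliary variables, with three distinct variables per clause and the following properties.*

1. *Every accepted input extends to a satisfying assignment.*
2. *If an assignment violates less than a $\gamma$ fraction of the clauses, its input part is within distance $1/10$ of an accepted input.*

The input will be stored in the reward table. To use a constant fraction of that table, we must address it through the agents' actions as well as the state. The next lemma lets one bit of state force the agents to report their parts of the address truthfully.

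**Lemma 2.** *There is a power of two $K_0$ such that, for $K=1$ and for all $K\ge K_0$, some $F:[K]^2\to\{0,1\}$ has the following property. For all $f,g:[K]\to[K]$ and independent uniform $p,q\in[K]$,*

$$\Pr\big[(f(p),g(q))\ne(p,q)\big]\le\tfrac1{40}+320\Pr\big[F(f(p),g(q))\ne F(p,q)\big].$$

*Proof.* For $K=1$ the left side is zero. Otherwise choose $F$ uniformly at random, and fix a pair $(f,g)$ that moves at least $K^2/40$ cells. Join each moved cell to its image. Every component of this multigraph has at most one cycle, of length at least two. Deleting one edge per cycle thus leaves a forest with at least $K^2/80$ edges.

The differences of $F$ along the edges of a forest are independent uniform bits. By Hoeffding's inequality, at least a quarter of them equal 1, except with probability $\exp(-K^2/640)$. In that case the right side is at least 1. For large $K$, a union bound over the $K^{2K}$ pairs finishes the proof. □

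**The formulas.** Let $N$ and $K$ be powers of two, with $K$ and $F$ as in Lemma 2, and put $L=NK^2$. Index the positions of $w\in\{0,1\}^L$ by addresses $(c,p,q)\in\mathbb Z_N\times[K]^2$. A ball of radius $1/4$ contains at most an $\exp(-L/8)$ fraction of all strings. Greedy selection therefore gives a code $\mathcal W\subseteq\{0,1\}^L$ with $|\mathcal W|\ge\exp(L/8)$ and pairwise distances above $1/4$.

Every nonempty $z\subseteq\mathcal W$ is the accepted set of a circuit of size $O(L2^L)$. Let $\Psi_z$ be its formula from Fact 1. For some $\lambda=O(L)$ independent of $z$, it has at most $2^\lambda$ variables and at most $2^\lambda$ clauses. Repeat the clauses cyclically until there are exactly $2^\lambda$. Fact 1 still holds after halving $\gamma$.

Give the variables distinct $\lambda$-bit names. The name of an input variable is its $(\log L)$-bit address followed by zeros. For any name $y$, let $q(y)\in[K]$ be the content of the positions in which addresses store $q$.

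**The past joint policy.** In $\mathcal M_N$, the policy $\varphi_z$ has four phases.

1. Agent 1 draws a uniform clause of $\Psi_z$ and an independent uniform address $(c,p,q)$. These form its history $x$.
2. In $\lambda$ stages, agent 2 is sent a name $y$. In mode $\mu\in\{1,2,3\}$, this is the name of the $\mu$-th variable of the clause. In mode $\mathsf{in}$, it is the name of input $(c,p,q)$. In mode $\mathsf{id}$, it is the name of an independent uniform input, produced with send $*$.
3. In $N$ stages, agent 1 raises the counter to $c$, using inc and skip.
4. There is one stage for each $j\in[K]$. Agent 2 raises its flag when $j=q(y)$, and agent 1 uses set. In mode $\mu\in\{1,2,3\}$, the value offered is the one that satisfies the $\mu$-th literal. In mode $\mathsf{in}$ it is $0$, and in mode $\mathsf{id}$ it is $F(p,j)$.

This takes at most $C_1L$ stages, for an absolute constant $C_1$. Agent 1 then skips until stage $t$. Note that $x$ is independent of the mode, and that $e=F(p,q(y))$ in mode $\mathsf{id}$.

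**The rewards.** Give each agent $\max\{m_0,3K\}$ actions. Through fixed surjections, read the last action of agent 1 as a pair $(i,f)\in\{1,2,3\}\times[K]$, and that of agent 2 as a pair $(v,g)\in\{0,1\}\times[K]$. For $w\in\mathcal W$, the reward $R_w$ is 1 if the test for the current mode is passed, and 0 otherwise:

$$\begin{array}{ll}\mu\in\{1,2,3\}:& i\ne\mu\ \text{ or }\ v=e,\\ \mu=\mathsf{in}:& v=w(c,f,g),\\ \mu=\mathsf{id}:& F(f,g)=e.\end{array}\tag{3.1}$$

The first line is a version of the standard clause-versus-variable test [Fortnow *et al.*, 1994]. The environment depends on neither $z$ nor $w$. The set $z$ enters only through the past joint policy, and the word $w$ only through the reward.

**Lemma 3.** *Let $\eta_0=\min\{\gamma/5,10^{-5}\}$. Then $V(\varphi_z,R_w)=1$ for $w\in z$, and $V(\varphi_z,R_w)\le1-\eta_0$ for $w\in\mathcal W\setminus z$.*

*Proof.* Let $w\in z$, and extend it to an assignment that satisfies $\Psi_z$. Agent 1 reports the position of a true literal and $f=p$. Agent 2 reports the value of variable $y$ and $g=q(y)$. Every test in (3.1) is passed.

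Conversely, suppose that decision rules $(i(x),f(x))$ and $(v(y),g(y))$ fail with probability $\eta<\eta_0$. Conditional on any one mode, they then fail with probability at most $5\eta$. We show that $w\in z$.

The map $v$ is an assignment to the variables of $\Psi_z$. If it violates the clause held by agent 1, the test fails whenever $\mu=i(x)$, which has probability $1/5$ given $x$. So $v$ violates at most a fraction $5\eta<\gamma$ of the clauses. By Fact 1, its input part is within distance $1/10$ of some $w'\in z$.

In mode $\mathsf{id}$, the histories $x$ and $y$ are independent. Condition on everything in them except $p$ and $q(y)$, apply Lemma 2, and average. This gives

$$\Pr[f(x)\ne p]\le\tfrac1{40}+1600\eta,\qquad\Pr[g(y)\ne q(y)]\le\tfrac1{40}+1600\eta.\tag{3.2}$$

Each of these events involves one history only, and each history has the same marginal distribution in modes $\mathsf{id}$ and $\mathsf{in}$. Hence (3.2) also holds in mode $\mathsf{in}$. In that mode, if both reports are truthful and the test is passed, then $v(y)=w(c,p,q)$. The input part of $v$ is therefore within distance

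$$5\eta+2\left(\tfrac1{40}+1600\eta\right)<\tfrac1{10}$$

of $w$. It follows that $w$ and $w'$ are within distance $1/5$, so $w=w'$. □

*Proof of Theorem 1.* The construction requires $10N\le n$, $\max\{m_0,3K\}\le m$ and $C_1L\le t$. For large $C$, these hold at $(N,K)=(16,K_0)$. Double $N$ or $K$ for as long as they continue to hold. At the end, either $4C_1L>t$, or both $20N>n$ and $6K>m$. In both cases $L=\Omega(\min\{t,d\})$. With $\varepsilon_0=\eta_0/3$, Lemmas 1 and 3 give size at least $\exp(L/8)-1\ge2^{L/8}$. Proposition 1 supplies the matching upper bound. □

## 4 Large Errors and Known Rewards

Theorem 1 leaves two ways in which a small statistic might still exist: it could tolerate a larger error, or it could be tailored to one reward function.

### 4.1 Large Errors

When the past is long, no nontrivial error bound changes the order of the exponent.

**Theorem 2.** *For every $\varepsilon<1/2$ there are $\kappa,C>0$ such that, for all $n,m\ge C$ and $t\ge2^d$,*

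$$2^{\kappa d}\le B_\varepsilon(t,n,m)\le2^{Cd}.$$

*Proof.* The upper bound is Proposition 1. The appendix proves the lower bound. □

The construction does not use Fact 1. For each reward in a chosen set, the past joint policy gives the agents a random pair of actions that wins under that reward. We show that exponentially many such pairs, even when combined, are of almost no use for another reward in the family.

### 4.2 Known Rewards

If $R$ is known, the number $V(\varphi,R)$ is itself a short summary of $\varphi$. It is of no use for planning, because it cannot be updated. We therefore require updates, but only under *constant* decision rules, which play the same joint action after every history. These rules keep their meaning however histories are renamed, clustered or encoded.

**Theorem 3.** *Fix $\varepsilon<1/2$. For every sufficiently large $h$ there is a two-agent Dec-POMDP with horizon $h$, rewards $R$ in $\{0,1\}$, $h^{O(1)}$ states, and $O(1)$ actions and observations, for which the following holds. Suppose that maps $Z_0,\dots,Z_{h-1}$ on past joint policies satisfy:*

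1. *for constant $\delta$, $Z_{t+1}(\varphi,\delta)$ is a function of $Z_t(\varphi)$ and $\delta$;*
2. *at stage $h-1$, $V(\varphi,R)$ is within $\varepsilon$ of a function of $Z_{h-1}(\varphi)$.*

*Then some $Z_t$ has size $2^{\Omega(h)}$. The implied constants depend only on $\varepsilon$.*

*Proof.* Use Section 3.3 with $K=1$, so that $L=N$ and addresses are counter values. Let $N$ be the largest power of two with $(C_1+2)N\le h-1$, and put $t=h-1-2N$.

We first move $w$ from the reward into a sequence $a^w$ of $2N$ constant decision rules. Agent 2 always raises its flag. In mode $\mathsf{in}$, for $j=0,\dots,N-1$, agent 1 executes zset $w(-j)$ and then inc. In the other modes it skips. This sequence reveals nothing, restores the counter, and leaves $e=w(c)$ in mode $\mathsf{in}$. Let $R^*$ be (3.1) with the second test replaced by $v=e$. Then $R^*$ does not depend on $w$, and

$$V((\varphi_z,a^w),R^*)=V(\varphi_z,R_w).$$

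Next, we widen the gap. Run $r$ independent copies of the environment and the policy in parallel, and let $R$ be the product of the $r$ rewards. For $w\in z$ the value is still 1. For $w\notin z$ we use the parallel repetition theorem [Raz, 1998]. It applies to two-player games in which winning is a function of the questions and answers. If such a game has value at most $1-\eta$, its $r$-fold repetition has value at most $\beta^r$, where $\beta<1$ depends only on $\eta$ and the number of answers.

Our game is not quite of this form, because $(x,y)$ need not determine the mode. Given $x$, each of the modes $1,2,3,\mathsf{in}$ prescribes one name. Guess the first of these modes whose name is $y$, and guess $\mathsf{id}$ if there is none. The variables of a clause are distinct, so the guess is wrong only if a uniform input name hits one of at most four names independent of it. This has probability at most $4/L$.

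The mode and $(x,y)$ determine the state. Scoring with the guessed mode thus gives a game of the required form, with value at most $1-\eta_0+4/L\le1-\eta_0/2$ for large $h$. The true repeated game therefore has value at most $\beta^r+4r/L$. This is below $1-2\varepsilon$ for a suitable constant $r$ and all large $h$.

Finally, suppose that $Z_t(\varphi_z)=Z_t(\varphi_{z'})$. By condition 1, the statistics still agree after any sequence $a^w$. By condition 2, it follows that $z=z'$. So $Z_t$ has size at least $\exp(N/8)-1$, with $N=\Theta(h)$. □

## 5 Delayed Communication

Suppose now that observations are broadcast and arrive $k$ stages later. At a stage $t\ge k$, the role of the past joint policy is played by a pair $(b_{t-k},\varphi^k_t)$. It consists of the commonly known belief about stage $t-k$ and the depth-$k$ policy followed since then [Oliehoek, 2013]. The last-stage value is (2.1) for the policy $\varphi_t^k$ started from $b_{t-k}$. Definition 2 thus applies to maps on these pairs.

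**Corollary 1.** *Take $\varepsilon_0$ and $C$ from Theorem 1. Fix $\varepsilon\le\varepsilon_0$, and let $k,n,m\ge C$ with $k\ge\log(nm)$. In the worst case over the environments of Section 2.2 and stages $t\ge k$, the smallest $\varepsilon$-sufficient statistic for $k$-step delayed communication has size $2^{\Theta(\min\{k,d\})}$.*

*Proof.* At $t=k$ no message has arrived, so Theorem 1 gives the lower bound. The table of Proposition 1 still gives the upper bound $2^{O(d)}$. Alternatively, store $\varphi^k_t$ and an approximation of $b_{t-k}$ within $\ell_1$-distance $\varepsilon$, which changes (2.1) by at most $\varepsilon$. This takes $2^{k+1}\log m+O(n)=2^{O(k)}$ bits. □

## 6 Future Work

Theorem 1 covers short and long pasts but only small errors, while Theorem 2 covers all errors below $1/2$ but only long pasts. We do not know whether the exponent is $\Theta(\min\{t,d\})$ when the past is short and the error is close to $1/2$. Parallel repetition does not decide this, because it raises $d$ to a power.

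Our bounds concern statistics that summarize every past joint policy, in worst-case environments. They are not running-time bounds for planners that discard policies, for instance by using heuristics. They also leave open which restrictions on the dynamics allow statistics of polynomial size, as in Proposition 2.

## 7 Conclusions

We studied how far the sufficient plan-time statistics of Dec-POMDPs can be compressed. For two agents and a small constant error, the worst-case number of bits needed to predict the optimal last-stage value for all rewards is exponential in the smaller of the elapsed time and the size of the reward table. The number of classes of past joint policies is then doubly exponential. Exponential lower bounds persist for every error below $1/2$ when the past is long, for known rewards when the statistic must be updated, and under delayed communication with the delay in place of the elapsed time.

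## A Appendix

### Proof of Theorem 2

Fix a power of two $\ell$ with $2/\ell<1-2\varepsilon$. Let $J=\lfloor n/(10\ell)\rfloor$, and let $K$ be the largest power of two with $K\ell\le m$, so that $JK^2=\Omega(d)$. We use $\mathcal M_N$ with $N=J\ell$ and $m$ actions per agent. Identify counter values with pairs $c=(c_1,c_2)\in[J]\times\mathbb Z_\ell$. Through fixed surjections, read last actions as elements of $U=[K]\times\mathbb Z_\ell$, and write $\nu=|U|$.

A *table* is a map $w:[J]\times[K]^2\to\mathbb Z_\ell$. Its reward ignores $\mu$ and $e$:

$$R_w\big(c,(p,\alpha),(q,\beta)\big)=\mathbf 1\big[\alpha+\beta=w(c_1,p,q)+c_2\big].$$

Define the $\nu\times\nu$ matrices $G^c_w(u,v)=\ell R_w(c,u,v)-1$. Their entries are bounded by $\ell$ in absolute value, and their rows and columns sum to zero. Moreover, $\mathbb E_cG^c_w=0$ for uniform $c$. For $\nu\times\nu$ matrices $P$ and $Q$, put

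$$\Gamma_{w,w'}(P,Q)=\nu^{-2}\,\mathbb E_c\sum_{u,v,a,b\in U}G^c_w(u,v)\,G^c_{w'}(a,b)\,P(u,a)\,Q(v,b).$$

**Lemma 4.** *There is $\Lambda$, depending only on $\ell$, with the following property. For every $\xi\in(0,1)$ and all $K$ large enough in terms of $\ell$ and $\xi$, there is a set $\mathcal W$ of at least $2^{\xi^2JK^2/(8\ell^4)}$ tables such that:*

- *(a) every $G^c_w$ with $w\in\mathcal W$ has operator norm at most $\Lambda\sqrt\nu$;*
- *(b) $|\Gamma_{w,w'}(P,Q)|\le\xi$ for distinct $w,w'\in\mathcal W$ and all nonnegative $P,Q$ with row sums at most 1.*

*Proof.* A $K\times K$ matrix with independent mean-zero entries bounded by $\ell$ has norm $O(\ell\sqrt K)$ with probability at least $1-2\exp(-K)$ [Vershynin, 2018, Theorem 4.4.5]. For a uniform table, $G^c_w$ consists of $\ell^2$ such blocks, indexed by $(\alpha,\beta)$. Changing $c_2$ only permutes columns, and different values of $c_1$ are independent. So, for a suitable $\Lambda$ and large $K$, a uniform table satisfies (a) with probability at least $2^{-J}$.

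By bilinearity, it suffices to check (b) for matrices with entries in $\{0,1\}$. There are $(\nu+1)^{2\nu}$ such pairs. Fix one, and fix $w'$. For uniform $w$, the number $\Gamma_{w,w'}(P,Q)$ is an average of $JK^2$ independent terms, one for each $(c_1,p,q)$. Each has mean zero and is bounded by $\ell^2$.

Draw $M=\lceil2^{\xi^2JK^2/(8\ell^4)}\rceil$ tables independently, each conditioned on (a). By Hoeffding's inequality, (b) fails for some pair of draws with probability at most

$$M^2\,2^J\,(\nu+1)^{2\nu}\cdot2\exp\!\big(-\xi^2JK^2/(2\ell^4)\big).$$

This is below 1 for large $K$, uniformly in $J\ge1$. When no pair fails, the draws are distinct, because $\Gamma_{w,w}(I,I)=\ell-1>\xi$. □

**The past joint policies.** For nonempty $z\subseteq\mathcal W$, we produce the following distribution. The counter $c$ is uniform, and the histories are $x=(x_w)_{w\in z}$ and $y=(y_w)_{w\in z}$. Given $c$, the pairs $(x_w,y_w)\in U^2$ are independent, and each is uniform subject to $R_w(c,x_w,y_w)=1$. Thus $(x_w,y_w)=(u,v)$ with probability $(1+G^c_w(u,v))/\nu^2$.

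The policy $\varphi_z$ starts with mix. For each $w\in z$, agent 1 draws $(p,\alpha)$, and agent 2 obtains a uniform $q$ through send $*$. Each bit of $\beta=w(c_1,p,q)+c_2-\alpha$ is then delivered in rounds $j=0,\dots,N-1$, as follows.

Round $j$ has one stage for each $q'\in[K]$, followed by one inc. At the stage for $q'$, agent 2 raises its flag if $q'=q$. Agent 1 executes zset with the bit that would be correct if $c=-j$ and $q=q'$. Exactly one of these writes takes effect, and it is the correct one. After the last round the counter has returned to $c$, and agent 1 executes send $e$.

Each $w\in z$ takes $O(d)$ stages. Agent 1 skips in all remaining stages.

If $w\in z$, playing $(x_w,y_w)$ shows that $V(\varphi_z,R_w)=1$. The main step is the converse.

**Lemma 5.** *If $\xi$ is small enough and $K$ is large enough, both in terms of $\ell$, then $V(\varphi_z,R_{w^*})\le2/\ell$ for all $w^*\in\mathcal W\setminus z$.*

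*Proof.* We combine two standard tools: tensorization of correlation, which goes back to Witsenhausen [1975], and a level-one estimate for the orthogonal decomposition on product spaces [O'Donnell, 2014].

Fix decision rules $f,g:U^z\to U$, and let $f_a=\mathbf 1[f=a]$ and $g_b=\mathbf 1[g=b]$. Inner products are taken under the uniform distribution on $U^z$, which is the distribution of each history given $c$. The expected reward is $(1+\Delta)/\ell$, where

$$\Delta=\mathbb E_c\sum_{a,b}G^c_{w^*}(a,b)\,\langle f_a,\Pi^cg_b\rangle,\qquad(\Pi^cg_b)(x)=\mathbb E[g_b(y)\mid x,c].$$

We must show that $\Delta\le1$.

The operator $\Pi^c$ is a tensor product over $w\in z$. Each factor fixes constants and acts on mean-zero functions as $G_w^c/\nu$, with norm at most $\rho=\Lambda/\sqrt\nu$. We take $K$ large enough that $\rho\le1$. Decompose functions orthogonally into components indexed by subsets of $z$. A component depends only on its own coordinates and has mean zero in each of them. Its *degree* is the number of these coordinates. Then $\Pi^c$ preserves the decomposition and has norm at most $\rho^j$ in degree $j$.

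*Degrees other than one.* Degree zero contributes nothing, since $\mathbb E_cG^c_{w^*}=0$. We have $\sum_a\|f_a\|_2^2=\sum_b\|g_b\|_2^2=1$. By (a), degrees two and higher therefore contribute at most $\Lambda\sqrt\nu\,\rho^2=\Lambda^2\rho$ in total.

*Degree one: frequent actions.* Let $\theta,\tau>0$ be chosen below. Call an action of an agent *frequent* if that agent plays it with probability above $\theta^2$, and *rare* otherwise. Each agent has at most $\theta^{-2}$ frequent actions.

For fixed $a$, the sum of $G^c_{w^*}(a,b)g_b$ over any set of actions $b$ is bounded pointwise by $\ell$. The corresponding degree-one terms thus total at most $\rho\ell$ in absolute value. The same holds with the agents exchanged. So the pairs $(a,b)$ that contain a frequent action contribute at most $2\rho\ell/\theta^2$.

Write $\Gamma_w=\Gamma_{w,w^*}$. The remaining degree-one terms sum to $\sum_{w\in z}\Gamma_w(P_w,Q_w)$, where

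$$P_w(u,a)=\Pr[f=a\mid x_w=u]-\Pr[f=a]$$

for rare $a$, and $P_w(u,a)=0$ for frequent $a$. The matrix $Q_w$ is defined from $g$ in the same way. Put $\|P\|^2=\nu^{-1}\sum_{u,a}P(u,a)^2$ and $|P|=\nu^{-1}\sum_{u,a}|P(u,a)|$. By orthogonality, $\sum_w\|P_w\|^2\le1$ and $\sum_w\|Q_w\|^2\le1$. Property (a) and the bound on the entries give, respectively,

$$|\Gamma_w(P,Q)|\le\Lambda^2\|P\|\,\|Q\|,\qquad|\Gamma_w(P,Q)|\le\ell^2|P|\,|Q|.\tag{A.1}$$

*Degree one: heavy coordinates.* Call $w$ *heavy* if $\|P_w\|^2>\tau$, and *light* otherwise. At most $1/\tau$ coordinates are heavy. The rows and columns of $G_w^c$ sum to zero, so $\Gamma_w(P_w,Q_w)$ is unchanged if we add back the subtracted probabilities in $P_w$ and $Q_w$. The resulting matrices are nonnegative with row sums at most 1. Since $w\ne w^*$, property (b) applies, and the heavy coordinates contribute at most $\xi/\tau$.

*Degree one: light coordinates.* For all $w\in z$, write $P_w=P_w'+P_w''$, where $P''_w$ keeps the entries of absolute value at most $\theta$. Split $Q_w$ likewise. We claim that

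$$\sum_w\|P''_w\|^2\le(7\theta^2)^{1/3},\qquad\sum_w\|Q''_w\|^2\le(7\theta^2)^{1/3}.\tag{A.2}$$

Fix a rare $a$, and let $\pi_a=\Pr[f=a]$. Define

$$\omega=\sum_w\mathbb E_uP''_w(u,a)^2,\qquad Y=\sum_w\big(P''_w(x_w,a)-\mathbb E_uP''_w(u,a)\big).$$

Orthogonality gives $\omega\le\pi_a\le\theta^2$. Also, $\mathbb E[f_aY]=\sum_w\mathbb E_u[P_w(u,a)P''_w(u,a)]=\omega$. The terms of $Y$ are independent, centered and bounded by $2\theta$, and their variances sum to at most $\omega$. Hence $\mathbb EY^4\le3\omega^2+4\theta^2\omega\le7\theta^2\omega$. Hölder's inequality yields $\omega\le\pi_a^{3/4}(7\theta^2\omega)^{1/4}$, that is, $\omega\le(7\theta^2)^{1/3}\pi_a$. Summing over $a$ proves the first half of (A.2), and the second is symmetric.

Now expand

$$\Gamma_w(P_w,Q_w)=\Gamma_w(P'_w,Q'_w)+\Gamma_w(P'_w,Q''_w)+\Gamma_w(P''_w,Q_w).$$

We have $|P'_w|\le\|P_w\|^2/\theta$ and $|Q'_w|\le\|Q_w\|^2/\theta$. By the second bound in (A.1), the first terms sum over light $w$ to at most $\ell^2\tau/\theta^2$. By the first bound in (A.1), Cauchy–Schwarz and (A.2), the other terms sum to at most $2\Lambda^2(7\theta^2)^{1/6}$.

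*Choice of constants.* Altogether,

$$\Delta\le2\Lambda^2(7\theta^2)^{1/6}+\frac{\ell^2\tau}{\theta^2}+\frac\xi\tau+\rho\Big(\Lambda^2+\frac{2\ell}{\theta^2}\Big).$$

Choose $\theta$, then $\tau$, then $\xi$, and finally a lower bound on $K$, so that each of the four terms is at most $1/4$. These choices depend only on $\ell$. □

To finish the proof of Theorem 2, recall that $JK^2=\Omega(d)$. For a small enough $\kappa\le1/2$ and large $n,m$, Lemma 4 provides at least $\lceil2^{\kappa d}\rceil+1$ tables, and we keep exactly that many. Every $\varphi_z$ then needs $O(d\,2^{\kappa d})$ stages, which is at most $2^d\le t$ for large $d$. Since $2/\ell<1-2\varepsilon$, Lemmas 1 and 5 give $B_\varepsilon(t,n,m)\ge2^{\kappa d}$. □
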